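# The Signal Strength Needed to Recover Stable Time-Varying Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying dynamic Bayesian networks (TV-DBNs) describe systems whose directed interactions change while they are being observed. We ask how weak the edges can be if the graph at a given moment is to be recovered exactly from one time series. We consider linear TV-DBNs with $p$ nodes, $T$ time points, in-degree at most $s$, isotropic Gaussian noise of known variance, exponentially stable dynamics, and weights with bounded second derivatives. Let
$$r=\big(\log(pT)/T\big)^{2/5},\qquad a^\star=r\,\big(1+\min\{sr,\sqrt s\}\big)^{1/5}.$$
We give a polynomial-time procedure that, with high probability, recovers the graph at any moment at which all nonzero weights have magnitude at least $Ca^\star$, provided $Ca^\star\le1$. It needs no incoherence condition, and $s$ may exceed the number of observations. Conversely, no estimator succeeds uniformly at a small constant multiple of $a^\star$, provided $s^3T^6\le p\le\exp(T^{1-\gamma})$ and $s\le(T/\log(pT))^{4-\gamma}$ for a fixed $\gamma\in(0,1)$. In this range $a^\star$ is therefore the minimax signal threshold, up to constants.

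## 1 Introduction

Gene regulatory circuits are rewired during the cell cycle, and the couplings between brain regions change during a cognitive task. In both settings one typically has a single series of node measurements and wants to know who influences whom at each moment. Only nearby observations are informative about a given moment, so some edges are too weak to be found.

Song, Kolar and Xing [1] introduced TV-DBNs for this problem, as a directed counterpart of time-varying undirected graphs [2, 3]. Their main theorem states that a kernel reweighted lasso recovers the graph under three main requirements. The covariances between a parent and all other nodes must be $O(1/s)$, the local sample size $Th$ must dominate $s\log p$, and the weights must be at least of order $\sqrt{\log p/(Th)}$.

Ding, Qiu and Chen [4] removed incoherence. For contractive systems with smooth covariances and row and column $\ell_1$ norms at most $M$, they detect edges above a level of order $(1+M)\|\Sigma^{-1}\|_{\ell_1}(\log p/T)^{2/5}$ at interior times. Both matrix factors can grow with $s$. Chen, Li, Li and Linton [5] proved consistency and oracle properties for a penalized local linear method. Most recently, Bodelet et al. [6] showed that entrywise smoothness does not give dimension-free local stationarity. They analyzed a local lasso and its debiased version for sparsity up to about $\sqrt{Th/\log p}$. We know of no earlier result that determines how the weakest recoverable signal depends on $s$.

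We show that the answer is $a^\star$, for the stable Gaussian model described in the abstract. (*i*) The upper bound assumes neither incoherence nor smoothness of the covariances, contains no $\ell_1$ norms, and holds up to the endpoints of the series. (*ii*) It allows $s$ up to a constant times $(T/\log(pT))^4$. (*iii*) For sufficiently large $p$, a lower bound matches it over almost all of this range. The threshold is first independent of $s$, then grows as $s^{1/5}$, and finally grows as $s^{1/10}$.

Several of our tools come from static problems. Nonconvex regularization is known to avoid incoherence [7], and we use firm thresholding [8] inside a gradient iteration, as in [9]. Our last step is a debiasing correction [10] followed by thresholding, as in [11]. It uses lagged innovations as instruments, following Dufour, Dettaa and Wang (see [12]), and two independent nuisance fits, as in [13]. The lower bound hides two aligned sparse vectors, as in [14]. We add two ingredients. The first is an iteration whose data blocks approach the target time, so that many rounds on fresh data cost no logarithmic factor. The second is a subnetwork that turns slowly varying weights into a rapidly varying covariance.

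## 2 Preliminary

A linear TV-DBN is given by a function $A:[0,1]\to\mathbb R^{p\times p}$. We observe $X^0,\dots,X^T$, where $p,T\ge2$ and
$$X^t=A^tX^{t-1}+\epsilon^t,\qquad A^t=A(t/T),\qquad \epsilon^t\sim\mathcal N(0,\sigma^2I).\tag{1}$$
The initial state is centered Gaussian, and $X^0,\epsilon^1,\dots,\epsilon^T$ are independent. We take $\sigma$ to be known and rescale so that $\sigma=1$. Write $\Sigma^t=\operatorname{Cov}(X^t)$. The graph at time $u$ has an edge $j\to i$ when $A_{ij}(u)\ne0$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a matrix $M$, the $i$th row is written $M_i$ and treated as a column vector. A dot denotes a time derivative.

## 3 The Structure Recovery Problem

Fix a target time $u^*\in[0,1]$, and let $a_{\min}$ be the smallest magnitude of a nonzero entry of $A(u^*)$. We want to recover $\operatorname{supp}A(u^*)$ whenever $a_{\min}\ge a$, with $a$ as small as possible.

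The signal condition is imposed at $u^*$ only. If $|\dot A_{ij}|\le L$ and all nonzero weights exceeded $L/T$ at every sampling time, the sampled graph could never change.

Throughout,
$$\ell=\log(pT),\quad r=(\ell/T)^{2/5},\quad h_0=\sqrt r,\quad \Lambda=1+\min\{sr,\sqrt s\},\quad a^\star=r\Lambda^{1/5}.\tag{2}$$

| In-degree bound | Order of $a^\star$ |
|---|---|
| $s\le (T/\ell)^{2/5}$ | $(\ell/T)^{2/5}$ |
| $(T/\ell)^{2/5}\le s\le (T/\ell)^{4/5}$ | $s^{1/5}(\ell/T)^{12/25}$ |
| $s\ge (T/\ell)^{4/5}$ | $s^{1/10}(\ell/T)^{2/5}$ |

Informally, the formula arises as follows. Edges absent at $u^*$ can be present immediately before and after it. The slopes in each row can be determined only up to a squared error of order $\Lambda$. In a window of width $h$, the undetermined parts of two rows can then imitate an edge of weight $\Lambda h^2$. Balancing this against the noise level $\sqrt{\ell/(Th)}$ gives $a^\star$.

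## 4 Estimating the Structure

The procedure takes as input $a$, $s$, and the constants $L,K,\rho$ of Theorem 1. The tuning constants $C_1,C_2,c_*$ depend only on $(L,K,\rho)$. Set
$$\kappa=\frac{2K^4}{1-\rho^2},\quad n=\Big\lceil \frac{C_1\ell}{a^2}\Big\rceil,\quad h=\frac nT,\quad R=\lceil\kappa\log\Lambda\rceil,\quad \lambda=\frac a{4\kappa},\quad v_t=\frac tT-u^*.$$

We use the times after $u^*$ if $u^*\le1/2$, and the times before $u^*$ otherwise. List them by increasing distance from $u^*$ and cut the list into segments of length $n$. Discard the odd-numbered segments, and call the first $2R+1$ remaining ones
$$I_0,\ I_1,\ I_1',\ \dots,\ I_R,\ I_R'.$$
Then $|v_t|\le2h$ on $I_0$, and $|v_t|\le6mh$ on $I_m\cup I_m'$. A further block $J$ consists of the times on the same side with $2h_0\le|v_t|\le3h_0$.

**Estimating the slopes.** Let $z_t=(X^{t-1},(v_t/h_0)X^{t-1})\in\mathbb R^{2p}$. If $sr^2\le c_*$, solve for each $i$
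$$(A_i^{\rm init},\,h_0\hat B_i)\in\operatorname*{argmin}_{\vartheta\in\mathbb R^{2p}}\ \frac1{2|J|}\sum_{t\in J}(X_i^t-\vartheta^\top z_t)^2+C_2r\|\vartheta\|_1.\tag{3}$$
Otherwise set $A^{\rm init}=\hat B=0$. For a matrix $M$, define the residual
$$e^t(M)=X^t-(M+v_t\hat B)X^{t-1}.$$

**Approaching the target time.** Let $\mathcal T$ be the odd continuous function that is $0$ on $[0,\lambda]$, affine on $[\lambda,a/2]$, and the identity on $[a/2,\infty)$. It acts on matrices entrywise. Start from $M=A^{\rm init}$ and, for $m=R,R-1,\dots,1$, update
$$M\leftarrow\mathcal T\Big(M+\frac1{\kappa n}\sum_{t\in I_m}e^t(M)(X^{t-1})^\top\Big).\tag{4}$$
Call the result $\hat A$. The same recursion on the blocks $I_m'$ gives $\hat A'$. The bias from block $m$ grows linearly in $m$, while its influence on the result decays geometrically.

**Testing the edges.** Let $\bar v$ be the mean of $v_t$ over $I_0$, and use the local linear weights
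$$w_t=\frac1n-\frac{\bar v(v_t-\bar v)}{\sum_{t'\in I_0}(v_{t'}-\bar v)^2}.$$
They satisfy $\sum w_t=1$, $\sum w_tv_t=0$ and $|w_t|\le17/n$. The output is
$$\tilde A=\hat A+\sum_{t\in I_0}w_t\,e^t(\hat A)\,e^{t-1}(\hat A')^\top,\qquad \hat{\mathcal E}=\{(i,j):|\tilde A_{ij}|\ge a/2\}.\tag{5}$$

## 5 Optimization

The only optimization problems are the $p$ convex programs (3), which any lasso solver can handle. Steps (4) and (5) are explicit and use disjoint blocks, so together they take $O(Tp^2)$ arithmetic operations.

---

**Algorithm 1:** Recovering the graph at time $u^*$

**Input:** $X^0,\dots,X^T$, the time $u^*$, and $a,s,L,K,\rho$.

**Output:** $\tilde A$ and $\hat{\mathcal E}$.

1. If $sr^2\le c_*$, compute $A^{\rm init}$ and $\hat B$ from (3). Otherwise set both to zero.
2. Run (4) on $I_R,\dots,I_1$ to obtain $\hat A$.
3. Run (4) on $I_R',\dots,I_1'$ to obtain $\hat A'$.
4. Compute (5).

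---

## 6 Statistical Properties

We state the guarantee and its converse here. Complete proofs are in the appendices.

**Theorem 1** *Fix $L>0$, $K\ge1$ and $\rho\in(0,1)$. There are constants $C_0,C_1,C_2,c_*$, depending only on these three numbers, with the following property. Let $u^*\in[0,1]$ and $C_0a^\star\le a\le1$, and suppose that:*

1. *Each $A_{ij}$ is differentiable, with an $L$-Lipschitz derivative.*
2. *For every $u$, each row of $A(u)$ has at most $s$ nonzero entries.*
3. *$\|A^tA^{t-1}\cdots A^{t-m+1}\|\le K\rho^m$ for $1\le m\le t\le T$. Also $\sup_u\|A(u)\|\le K$ and $\|\Sigma^0\|\le K^2/(1-\rho^2)$.*
4. *For every $i$, $\ \sum_jA_{ij}(u^*)^2\,\mathbf 1\{|A_{ij}(u^*)|<a\}\le a/C_0$.*

*Then, with probability at least $1-(pT)^{-2}$,*
$$\max_{i,j}|\tilde A_{ij}-A_{ij}(u^*)|<a/2.$$
*On this event $\hat{\mathcal E}$ contains no false edge and contains every edge of magnitude at least $a$. In particular, if $a_{\min}\ge a$, then condition 4 holds automatically and*
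$$\mathbb P\big[\hat{\mathcal E}=\operatorname{supp}A(u^*)\big]\ge1-(pT)^{-2}.$$

Condition 4 lets each node have $\lfloor1/(C_0a)\rfloor$ incoming edges of arbitrarily small weight, such as edges that are just appearing. By a union bound, the conclusion holds simultaneously at all sampling times that satisfy condition 4, with probability at least $1-1/(p^2T)$.

**Theorem 2** *Fix $L,K,\rho$ as above and $\gamma\in(0,1)$. There are $c_0>0$ and $T_0$, depending only on these numbers, with the following property. Suppose that*
$$T\ge T_0,\qquad s^3T^6\le p\le\exp(T^{1-\gamma}),\qquad 1\le s\le(T/\ell)^{4-\gamma}.$$
*For every $u^*\in[0,1]$ and every estimator $\hat{\mathcal E}$, some TV-DBN satisfying conditions 1–3 and $a_{\min}\ge c_0a^\star$ has*
$$\mathbb P\big[\hat{\mathcal E}\ne\operatorname{supp}A(u^*)\big]\ge1/2.$$
*This network can be chosen with $\|A(u)\|\le\rho$ and with smooth entries whose first two derivatives are bounded by $L$.*

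**Comparison with earlier bounds.** The bandwidth in [1] is printed as $O(T^{1/3})$. Since time is rescaled to $[0,1]$, we read it as $T^{-1/3}$. That theorem then requires incoherence, $s=o(T^{2/3}/\log p)$, and $a_{\min}\gtrsim T^{-1/3}\sqrt{\log p}$. Throughout that range of $s$,
$$a^\star=O(T^{-26/75}\ell^{12/25})=o(T^{-1/3}\sqrt{\log p}).$$
Theorem 1 thus lowers the required signal, removes incoherence, and extends the range of $s$. It concerns a different estimator, and it uses a stability condition that [1] does not list. The stronger condition $\sup_t\|A^t\|<1$ is used in [4].

Under conditions 1–3 the factor $M$ in the bound of [4] can by itself be of order $\sqrt s$, whereas $a^\star\le2s^{1/10}r$ always. On the other hand, [4] allows sub-Gaussian noise and needs no analogue of condition 4.

Values of $s$ above the sample size are possible because stability allows at most $K^2/a^2$ parents of magnitude at least $a$. The remaining parents are faint, and Theorem 2 shows that they still affect the threshold even when they are absent at $u^*$.

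## 7 Conclusion

For stable linear Gaussian TV-DBNs, in the range covered by Theorem 2, exact structure recovery requires signal of order $a^\star$, and a polynomial-time procedure attains this order. The procedure is tuned with the class parameters and the noise level, and we have not studied adaptation or empirical performance. The lower bound uses nodes of large out-degree. Whether a bound on out-degrees lowers the threshold remains open.

## Appendix A: Proof of Theorem 1

The letters $C,c$ denote positive constants that depend only on $(L,K,\rho)$, and not on the choice of $C_0$ or $C_1$. Lemma 4 fixes $C_2$ and $c_*\le1$. We then take $C_1$ large, and finally $C_0$ large in terms of $C_1$. Put
$$\tau=\sqrt{\ell/n}\le a/\sqrt{C_1},\qquad \beta=\sqrt{a/C_0}.$$
We have $h\le2C_1r^{5/2}/a^2$, $a\ge C_0r\Lambda^{1/5}$ and $R\le C\Lambda^{2/5}$. For large $C_0$ these give
$$r\le\beta^2\le 1/C_0,\qquad \Lambda h^2\le4C_1^2C_0^{-5}a\le\beta^2,\qquad 6Rh\le h_0\le1/12.\tag{6}$$
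Hence all blocks exist, lie in $\{3,\dots,T\}$, and are separated by at least $n$ unused times. Expanding (1) and using condition 3 gives $\Sigma^t\preceq\kappa I$ for $t\ge0$, and $\Sigma^t\succeq I$ for $t\ge1$.

### A.1 Basic lemmas

**Lemma 1** *For $u,u+v\in[0,1]$, the vector $\dot A_i(u)$ is $2s$-sparse, and*
$$\|A_i(u+v)-A_i(u)-v\dot A_i(u)\|\le L\sqrt s\,v^2,\qquad\|\dot A_i(u)\|\le Cs^{1/4}.$$

*Proof.* The derivative is a limit of $2s$-sparse difference quotients. The Taylor remainder is therefore $4s$-sparse, and its entries are at most $Lv^2/2$ in magnitude. This gives the first bound, and hence $\|\dot A_i(u)\|\le2K/|v|+L\sqrt s|v|$. Take $|v|=s^{-1/4}/2$. ∎

The next lemma is standard for stable Gaussian processes; compare [16].

**Lemma 2** *Let $\bar X^t=(X^t,X^{t-1},X^{t-2})$, let $I\subseteq\{2,\dots,T\}$, and let $x_t,y_t$ be fixed vectors of norm at most one. For $0<z\le|I|$, the average*
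$$|I|^{-1}\sum_{t\in I}(x_t^\top\bar X^t)(y_t^\top\bar X^t)$$
*is within $C\sqrt{z/|I|}$ of its mean, except with probability $4e^{-z}$.*

*Proof.* Condition 3 gives $\|\operatorname{Cov}(X^t,X^{t'})\|\le K\kappa\rho^{|t-t'|}$. The Gaussian vectors $g_\pm=((x_t\pm y_t)^\top\bar X^t)_{t\in I}$ thus have covariance entries bounded by $C\rho^{|t-t'|}$, and covariance norm at most $C$.

Each $\|g_\pm\|^2$ is a sum of $|I|$ independent $\chi_1^2$ variables with weights in $[0,C]$. By [15, Lemma 1], such a sum deviates from its mean by more than $2C(\sqrt{|I|z}+z)$ with probability at most $2e^{-z}$. The sum in the statement equals $(\|g_+\|^2-\|g_-\|^2)/4$. ∎

Both $\epsilon_i^t$ and $\epsilon_i^{t-1}$ are linear forms in $\bar X^t$ with norm at most $1+K$. Unless stated otherwise we use $z=10\ell$, so the failure probability is at most $(pT)^{-9}$.

**Lemma 3** *The joint law of the data $(\bar X^t)_{t\in I}$, as $I$ ranges over the blocks, is within $(pT)^{-4}$ in total variation of the product of its block marginals.*

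*Proof.* Order the blocks chronologically. Let $t_0$ be the last time used by one block and $t_1$ the first time used by the next, so $t_1-t_0\ge n-1$. Given the past up to $t_0$, the law of $X^{t_1}$ is $\mathcal N(\Phi X^{t_0},\Gamma)$, where $\Phi,\Gamma$ are deterministic, $\|\Phi\|\le K\rho^{n-1}$ and $\Gamma\succeq I$.

Replacing $X^{t_0}$ by an independent copy gives the unconditional law. Two Gaussians with covariance $\Gamma$ have total variation distance at most half the distance between their means. So the expected distance between the conditional and unconditional laws is at most $K\rho^{n-1}\sqrt{\kappa p}$. By the Markov property, the same bound holds for the whole next block. Sum over at most $T$ blocks and use $n\ge C_1\ell$. ∎

From now on we work under the product law.

### A.2 The slope estimate

**Lemma 4** *With probability at least $1-(pT)^{-4}$, for all $i$ and all $|v|\le h_0$ with $u^*+v\in[0,1]$,*
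$$\|A_i^{\rm init}-A_i(u^*)\|\le C\min\{1,\sqrt{\Lambda r}\},$$
$$\|A_i(u^*+v)-A_i(u^*)-v\hat B_i\|\le C\min\{1,\sqrt\Lambda\,|v|\}.$$

*Proof.* If $sr^2>c_*$, then $\Lambda\ge\sqrt{c_*s}\ge c_*/r$. Both claims follow from Lemma 1 and $\|A(u)\|\le K$.

Suppose that $sr^2\le c_*$. We follow the usual lasso argument [16, 17]. Let $n_0=|J|$, which is of order $\ell/r^2$. Put $\hat G=n_0^{-1}\sum_Jz_tz_t^\top$ and $G=\mathbb E\hat G$. Since $\Sigma^{t-1}\succeq I$ and the points $v_t/h_0$ form a regular grid in $[2,3]$ or $[-3,-2]$, we have $G\succeq g_0I$ for an absolute constant $g_0>0$.

By Lemma 2, for a small constant $c_1$ and any fixed unit vector $d$, we have $|d^\top(\hat G-G)d|\le g_0/8$ except with probability $4e^{-c_1n_0}$. Let
$$k=\lfloor c_1n_0/(4\log(18p))\rfloor\ge c/r^2.$$
The unit spheres of the coordinate subspaces of dimension $\min\{2k,2p\}$ have $1/4$-nets with at most $(18p)^{2k}\le e^{c_1n_0/2}$ points in total. So, except with probability $4e^{-c_1n_0/2}$, every principal submatrix of $\hat G-G$ of order at most $2k$ has norm at most $g_0/4$.

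Split any $d$ into pieces of $k$ coordinates, in decreasing order of magnitude. The norms of the pieces sum to at most $\|d\|+\|d\|_1/\sqrt k$. Applying the submatrix bound to each pair of pieces gives
$$d^\top\hat Gd\ge\tfrac12g_0\|d\|^2-Cr^2\|d\|_1^2\quad\text{for all }d.\tag{7}$$

The vector $\vartheta=(A_i(u^*),h_0\dot A_i(u^*))$ is $3s$-sparse. Write $X_i^t=\vartheta^\top z_t+\zeta_t+\epsilon_i^t$. By Lemma 1, $\zeta_t$ is a linear form in $X^{t-1}$ with norm at most $C\sqrt s\,r$. For a large enough $C_2$, Lemma 2 gives
$$n_0^{-1}\sum_J\zeta_t^2\le Csr^2,\qquad\Big\|n_0^{-1}\sum_Jz_t\epsilon_i^t\Big\|_\infty\le C_2r/2$$
for all $i$, except with probability $3p^2(pT)^{-9}$.

Let $d$ be the error of (3), and put $Q=d^\top\hat Gd$ and $x=\sqrt s\,r$. Comparing the objective at its minimizer and at $\vartheta$ gives
$$\tfrac12Q\le\tfrac14Q+Cx^2+\tfrac12C_2r\|d\|_1+C_2r\big(2\sqrt{3s}\|d\|-\|d\|_1\big).$$
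Thus $Q+r\|d\|_1\le Cx(x+\|d\|)$. By (7),
$$\|d\|^2\le Cx(x+\|d\|)+Cx^2(x+\|d\|)^2.$$
Since $x^2\le c_*$, a small enough $c_*$ forces $\|d\|\le C\sqrt s\,r$.

In particular $\|\hat B_i-\dot A_i(u^*)\|\le C\sqrt{sr}$. Both claims now follow from Lemma 1, $sr\le\Lambda$ and $sr^2\le1$. The stated probability follows from $n_0\ge cC_0^2\ell$. ∎

Condition on data in $J$ for which Lemma 4 holds. Let $\Theta$ keep the entries of $A(u^*)$ of magnitude at least $a$ and set the rest to zero. Define the now deterministic matrices $E^t=A^t-\Theta-v_t\hat B$. Condition 4 gives
$$\|E_i^t\|\le\beta+C\min\{1,\sqrt\Lambda|v_t|\}\qquad(|v_t|\le h_0).\tag{8}$$

### A.3 The iteration

The error of $\hat A$ splits into a part that is small in each fixed direction and a part that is small in norm.

**Lemma 5** *We can write $\hat A-\Theta=N+V$, where $N$ and $V$ depend only on the data in $I_1,\dots,I_R$. There is an event $\mathcal G$, determined by these data and of probability at least $1-(pT)^{-4}$, on which*
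$$\|N_i\|\le K,\qquad\|V_i\|\le C\beta\qquad\text{for all }i.$$
*Moreover, for every fixed $i$ and $x\in\mathbb R^p$,*
$$\mathbb P\big[\mathcal G\cap\{|x^\top N_i|>C\tau\|x\|\}\big]\le(pT)^{-8}.\tag{9}$$

*Proof.* Fix a row $i$. Write $\theta=\Theta_i$, and let $\Pi$ project onto its support, which has at most $K^2/a^2$ elements. Let $\theta+d_m$ be the iterate just before block $I_m$ is used, and let $\theta+d_0$ be the output. Then (4) reads
$$\theta+d_{m-1}=\mathcal T(\theta+P_md_m+b_m+\xi_m),$$
where
$$P_m=I-\frac1{\kappa n}\sum_{t\in I_m}\Sigma^{t-1},\qquad b_m=\frac1{\kappa n}\sum_{t\in I_m}\Sigma^{t-1}E_i^t,$$
$$\xi_m=\frac1{\kappa n}\sum_{t\in I_m}\Big[X^{t-1}\epsilon_i^t+\big(X^{t-1}(X^{t-1})^\top-\Sigma^{t-1}\big)(E_i^t-d_m)\Big].$$
Put $q=1-1/(2\kappa)$. Then $\|P_m\|\le1-1/\kappa\le q^2$, and $\mathcal T$ has Lipschitz constant $1/q\le2$. By (6) and (8), $\|b_m\|\le C\min\{1,m\beta\}$.

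Define
$$\nu_R=0,\qquad Z_m=P_m\nu_m+\xi_m,\qquad\nu_{m-1}=\Pi Z_m,\qquad \delta_m=d_m-\nu_m.$$
Unrolling gives $Z_m=\sum_{l=m}^RG_{ml}\xi_l$, with deterministic matrices satisfying $\|G_{ml}\|\le q^{l-m}$.

The vector $d_l$ is independent of block $I_l$. For any fixed $x$, Lemma 2 applied conditionally on $d_l$ therefore gives
$$|x^\top\xi_l|\le C\tau\|x\|(1+\|d_l\|)\tag{10}$$
except with probability $(pT)^{-9}$. Let $\mathcal G$ be the event that (10) holds for every $i$, every $m\le l$, and every row $x$ of $G_{ml}$. This involves at most $p^2R^2$ inequalities, so $\mathcal G$ has the stated probability.

Let $\bar C$ be a constant that bounds $\|d_R\|$ and all $4\kappa\|b_m\|$. We show by downward induction that $\|\nu_m\|\le K$ and $\|\delta_m\|\le\bar C$ on $\mathcal G$. This is true for $m=R$. If it is true for all indices from $m$ to $R$, then for large $C_1$,
$$\|Z_m\|_\infty\le C\tau(1+K+\bar C)/(1-q)\le\lambda.$$
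It follows that $\|\nu_{m-1}\|\le(K/a)\lambda\le K$.

The coordinates of $\theta+Z_m$ have magnitude at most $\lambda$ off the support of $\theta$, and at least $a/2$ on it. Hence $\mathcal T(\theta+Z_m)=\theta+\nu_{m-1}$, and
$$\|\delta_{m-1}\|=\|\mathcal T(\theta+Z_m+P_m\delta_m+b_m)-\mathcal T(\theta+Z_m)\|\le q\|\delta_m\|+2\|b_m\|.\tag{11}$$
The right side is at most $\bar C$, which completes the induction.

Now iterate (11). Using $q^R\le\Lambda^{-1/2}$, Lemma 4 and (6),
$$\|\delta_0\|\le\Lambda^{-1/2}\big(C\sqrt{\Lambda r}+\beta\big)+C\beta\sum_{m\ge1}mq^{m-1}\le C\beta.$$
Set $N_i=\nu_0$ and $V_i=\delta_0$. Finally, $x^\top N_i=\sum_l(G_{1l}^\top\Pi x)^\top\xi_l$. Applying (10) to these $R$ fixed vectors and summing the geometric series proves (9). ∎

### A.4 The edge test

Apply Lemma 5 to both runs. This gives independent errors $D=\hat A-\Theta=N+V$ and $D'=\hat A'-\Theta=N'+V'$, with events $\mathcal G$ and $\mathcal G'$. The residuals in (5) are
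$$e^t(\hat A)=\epsilon^t+(E^t-D)X^{t-1},\qquad e^{t-1}(\hat A')=\epsilon^{t-1}+(E^{t-1}-D')X^{t-2}.$$

Let $\mathbb E_0$ denote expectation over block $I_0$ alone. Put $M^t=A^{t-1}\Sigma^{t-2}$, so $\|M^t\|\le K\kappa$. Since $\mathbb E X^{t-1}(\epsilon^{t-1})^\top=I$,
$$\mathbb E_0\,e^t(\hat A)e^{t-1}(\hat A')^\top=(E^t-D)+(E^t-D)M^t(E^{t-1}-D')^\top.$$
Using $\sum w_t=1$ and $\sum w_tv_t=0$, we obtain
$$\mathbb E_0\tilde A_{ij}=\sum_tw_tA_{ij}^t+\sum_tw_t(E_i^t-D_i)^\top M^t(E_j^{t-1}-D_j').\tag{12}$$

On $\mathcal G\cap\mathcal G'$, all rows of $E^t-D$ and $E^{t-1}-D'$ have norm at most $C$. Lemma 2 then gives $|\tilde A_{ij}-\mathbb E_0\tilde A_{ij}|\le C\tau$, except with probability $(pT)^{-9}$. By condition 1 and the properties of the weights, the first sum in (12) is within $Ch^2$ of $A_{ij}(u^*)$.

The second sum equals
$$\sum_tw_t(E_i^t-V_i)^\top M^t(E_j^{t-1}-V_j')-x^\top N_j'-y^\top N_i,\tag{13}$$
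where
$$x=\sum_tw_t(M^t)^\top(E_i^t-V_i),\qquad y=\sum_tw_tM^t(E_j^{t-1}-D_j').$$
On $\mathcal G\cap\mathcal G'$, the first term of (13) has magnitude at most $C\beta^2$, by (6), (8) and Lemma 5. Also $\|x\|,\|y\|\le C$ there.

The vector $x$ depends only on the first run, and $y$ only on the second. So (9) applies to each of the last two terms of (13), conditionally on the other run. It bounds both by $C\tau$, except with probability $2(pT)^{-8}$.

Take a union bound over $(i,j)$ and add the failure probabilities of Lemmas 3–5. With probability at least $1-(pT)^{-2}$,
$$\max_{i,j}|\tilde A_{ij}-A_{ij}(u^*)|\le C(\tau+h^2+\beta^2)\le Ca\big(C_1^{-1/2}+2C_0^{-1}\big)<a/2.\qquad∎$$

## Appendix B: Proof of Theorem 2

Apart from (2) and $v_t$, notation is local to this appendix. Constants $C$ depend only on $(L,\rho,\gamma)$. We choose a small $\delta$, then a small $c_0$, then a large $T_0$. Put
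$$a=c_0a^\star,\qquad m=\lfloor p^{1/20}\rfloor,\qquad\rho_0=\rho/6.$$
The hypotheses give
$$T/\ell\ge T^\gamma/2,\qquad a^\star\le3T^{-\gamma^2/10},\qquad\log m\ge\ell/50.\tag{14}$$

We construct mixtures $P_1,\dots,P_m$ of admissible networks. Under $P_i$, the only parent of a node $Y$ at time $u^*$ is a node $U_i$. By Fano's inequality, for any law $Q$, every estimator of $i$ has average error probability at least
$$1-\big(\max_i\mathrm{KL}(P_i\|Q)+\log2\big)/\log m.$$
It therefore suffices to find $Q$ with
$$\max_i\mathrm{KL}(P_i\|Q)\le2+\ell/200.\tag{15}$$

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. At time $u^*+v$, the edge $U_i\to Y$ has weight
$$\alpha(v)=a\psi(v/H),\qquad H=C_3\sqrt a.$$
Here $C_3$ is large enough that $|\dot\alpha|,|\ddot\alpha|\le L$.

If $sr\le1$, we use no other edges, take $X^0\sim\mathcal N(0,I)$, and let $Q$ be the law of the empty network. Then
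$$\mathrm{KL}(P_i\|Q)=\tfrac12\sum_t\alpha(v_t)^2\le \tfrac12a^2(4TH+1)\le Cc_0^{5/2}\ell+1,$$
which gives (15). For the rest of the proof assume $sr>1$.

### B.1 The networks

**Cells.** Let $k=\lceil T^{\gamma^2/10}\rceil$, $d=\lceil50/\gamma^2\rceil$ and $F=k^d$. By (14), for large $T$,
$$T^5\le F\le2^dT^{5.1},\qquad k\le s,\qquad\rho_0/\sqrt k\ge a.$$
A *cell* consists of a source node without parents and two branches leaving it.

- The first branch is a directed path of $d$ edges of weight $\rho_0$. It ends at a node $V$.
- In the second branch the source feeds $F$ leaves, each with weight $\omega(u)/\sqrt F$. The leaves feed a complete $k$-ary tree of depth $d$, directed toward its root $W$. All tree edges have weight $\rho_0/\sqrt k$.

The function $\omega$ is the same in all cells and is chosen below. We run the network over all integer times. Summing over paths gives
$$\operatorname{Cov}(V^{t-2},W^{t-1})=\rho_0^{2d}\omega_t,\qquad\text{where }\ \omega_t=\omega\big((t-d-1)/T\big).\tag{16}$$
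The variance of $V^t$ is at most $2$ and does not depend on $\omega$.

**Hidden edges.** Give each candidate $U_j$ its own $s'=s-1$ groups of $sm$ cells. Select one cell from each group, uniformly and independently. For every $j$, add an edge to $U_j$ from the node $V$ of each of its selected cells. Under $P_i$, also add an edge to $Y$ from the node $W$ of each cell selected for $U_i$. All these edges have weight $f(v)$ at time $u^*+v$. The law $P_i$ is the mixture over the selections.

The construction uses at most $Cm^2s^2F\le p$ nodes, because $p^{9/10}\ge s^2T^{5.4}$. All remaining nodes are isolated.

**The profile $f$.** Let $w=\min\{h_0,s^{-1/4}\}$. Since $sw^2=\min\{sr,\sqrt s\}\ge1$ and $sw^4=\min\{sr^2,1\}$,
$$\Lambda/2\le sw^2\le\Lambda,\qquad a^\star\le2sw^4\le2,\qquad Tw\ge1.$$
With $C_4=4\rho_0^{-d-1}$, put
$$\eta=\delta w^2,\qquad\eta_1=C_4\sqrt{a/s},\qquad h=2w\eta_1/\eta,\qquad\bar H=w+2H.$$
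For small $c_0$ we have $\eta_1\le\eta$. Define
$$f(v)=\tanh(v/w)\big[\eta\,\psi(v/w)+\eta_1\psi(v/\bar H)\big].$$
Then $f(0)=0$. For small $\delta$, we also have $\sqrt s|f|\le2\delta\le\rho_0$ and $|\dot f|,|\ddot f|\le C\delta\le L$.

Use $\tanh x\ge\min\{x,1\}/2$ for $x\ge0$, with the first term in the bracket when $|v|\le w$ and the second otherwise. This gives
$$|f(v)|\ge\eta_1/2\qquad\text{for }h/2\le|v|\le\bar H.\tag{17}$$

Write $f_t=f(v_t)$ and $\alpha_t=\alpha(v_t)$. From $Tr^{5/2}=\ell$, $Tw^5\le\ell$ and $\Lambda\le2sr$,
$$\sum_tf_t^2\le CT(\eta^2w+\eta_1^2H)\le C\Big(\delta^2+c_0^{3/2}\frac{\Lambda^{3/10}}{sr}\Big)\ell\le C(\delta^2+c_0^{3/2})\ell,\tag{18}$$
$$a^2Th=\frac{2C_4}\delta\,c_0^{5/2}\,\ell\,\sqrt{\frac{\Lambda}{sw^2}}.\tag{19}$$
In particular $Th>d+2$ for large $T$.

**The gain $\omega$.** For every selection, (16) gives
$$\operatorname{Cov}(U_i^{t-1},Y^t)=\alpha_t\operatorname{Var}(U_i^{t-1})+s'f_tf_{t-1}\rho_0^{2d}\omega_t.\tag{20}$$
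Here $\operatorname{Var}(U_i^{t-1})\le2$, and this variance does not depend on $\omega$.

When $h\le|v_t|\le2H$, choose $\omega_t$ so that (20) vanishes. By (17), $s'|f_tf_{t-1}|\ge C_4^2a/8$ at these times, so $|\omega_t|\le\rho_0$. At all other times set $\omega_t=0$. Interpolate by
$$\omega(u)=\sum_t\omega_t\,\psi\big(4(Tu-t+d+1)\big).$$
Then $|\omega|\le\rho_0$, and $\omega(u^*)=0$ because $Th>d+2$. The first two derivatives of the edge weight $\omega/\sqrt F$ are at most $CT^2/\sqrt F\le L$.

**Admissibility.** All in-degrees are at most $s$. The matrix $A(u)$ is a sum of six matrices, one for each edge type: path, source to leaf, tree, $V\to U$, $W\to Y$ and $U\to Y$. In each of them, either the rows or the columns have disjoint supports and norms at most $\rho_0$. Hence $\|A(u)\|\le\rho$ and $\|\Sigma^0\|\le1/(1-\rho^2)$.

At $u^*$ only the path edges, the tree edges and $U_i\to Y$ are present. All have weight at least $a$.

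### B.2 The information bound

Assign level $0$ to sources and isolated nodes, and assign the other levels so that each edge raises the level by one. Then $V$ has level $d$, the nodes $W$ and $U_j$ have level $d+1$, and $Y$ has level $d+2$.

Let *slice* $t$ contain each node of level $l$ at time $t-d-2+l$. Given the selections, different slices involve different noise variables and are independent. Slices $0,\dots,T+d+2$ contain all the observations, and we reveal these slices in full to the estimator.

Let $\Xi$ collect the revealed values of all nodes other than $Y$ and the $U_j$. It is independent of the selections. Let $\Omega_t$ be the covariance matrix of $(U_i^{t-1},Y^t)$ under $P_i$. It depends neither on $i$ nor on the selections.

Define $Q$ by keeping the law of all nodes other than $Y$, which is common to all $P_i$, and drawing the $Y^t$ independently from $\mathcal N(0,(\Omega_t)_{22})$.

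Under $P_i$ and given $\Xi$, the pair of series $(U_i,Y)$ is independent of the other candidates. Let $g(\cdot\mid\Xi)$ be its conditional density, and let $\varphi_\Omega$ denote the $\mathcal N(0,\Omega)$ density. The chain rule for relative entropy gives
$$\mathrm{KL}(P_i\|Q)\le\mathbb E\log\frac{g(U_i,Y\mid\Xi)}{\prod_t\varphi_{\operatorname{diag}\Omega_t}}=\mathbb E\log\frac{g(U_i,Y\mid\Xi)}{\prod_t\varphi_{\Omega_t}}-\frac12\sum_t\log(1-\varrho_t^2),\tag{21}$$
where $\varrho_t$ is the correlation in $\Omega_t$.

By (20), $\varrho_t=0$ when $|v_t|\ge h$, and $\varrho_t^2\le2a^2$ otherwise. By (19), the last term of (21) is therefore at most $C\delta^{-1}c_0^{5/2}\ell$.

For the first term, let $\pi,\pi'$ be two independent selections for $U_i$, and let $J$ be the number of groups in which they agree. Then $J\sim\mathrm{Bin}(s',1/(sm))$. Jensen's inequality and the independence of slices bound the first term by $\log\mathbb E_{\pi,\pi'}\prod_t\chi_t$, where
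$$\chi_t=\mathbb E_\Xi\int\frac{g_t(z\mid\Xi,\pi)\,g_t(z\mid\Xi,\pi')}{\varphi_{\Omega_t}(z)}\,dz$$
and $g_t$ is the conditional density of $(U_i^{t-1},Y^t)$.

To evaluate $\chi_t$, change variables to $(U_i^{t-1},Y^t-\alpha_tU_i^{t-1})$. This vector is standard Gaussian noise plus the sum of $(f_{t-1}V^{t-2},f_tW^{t-1})$ over the selected cells. The summands are independent centered Gaussians with a common covariance $G_t$, and $\operatorname{tr}G_t\le C(f_{t-1}^2+f_t^2)$.

Put $\Gamma=I+(s'-J)G_t$, and let $\zeta\sim\mathcal N(0,JG_t)$ be the contribution of the shared cells. Integrating out the unshared cells gives
$$\chi_t=\mathbb E_\zeta\int\frac{\varphi_\Gamma(z-\zeta)^2}{\varphi_{\Gamma+JG_t}(z)}\,dz=\frac{\det(\Gamma+JG_t)}{\det\Gamma}\le e^{J\operatorname{tr}G_t}.$$
For the second equality, diagonalize $G_t$ and use, for scalars $x>0$ and $y\ge0$,
$$\varphi_x^2=(4\pi x)^{-1/2}\varphi_{x/2},\qquad\int\frac{\varphi_{x/2+y}}{\varphi_{x+y}}=(x+y)\sqrt{4\pi/x}.$$

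By (14) and (18), $\sum_t\operatorname{tr}G_t\le\log m$ when $\delta$ and $c_0$ are small. Consequently
$$\mathbb E_{\pi,\pi'}\prod_t\chi_t\le\mathbb E\,m^J\le(1+1/s)^{s'}\le e.$$
Substituting into (21) gives $\mathrm{KL}(P_i\|Q)\le1+C\delta^{-1}c_0^{5/2}\ell$. For small $c_0$ this proves (15).

The error probability averaged over $i$ and the selections is thus at least $1/2$. Hence some admissible network has error probability at least $1/2$. ∎
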